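# Counting Values in Description Logics with Fixpoints

Claude

*Autonomous unpublished manuscript*

## Abstract

Description logics with fixpoints can define lists, streams and other recursive data structures, and their number restrictions can count such structures. What they count, however, are objects: two copies of one stream count as two. We study the logic $\mu\mathcal{ALCQ}$ of De Giacomo and Lenzerini over *values*, that is, over interpretations in which bisimilar individuals are equal. Bisimilarity refers to a given finite signature containing all the names in use. We prove that satisfiability and logical implication over values are EXPTIME-complete, and that the finite model property holds. Fixpoints may be nested freely, numbers are written in binary, safe Boolean combinations of roles are allowed, and objects may coexist with values. It follows that parity tree automata with equality and disequality tests between siblings have a decidable emptiness problem in every finite arity, and accept a regular tree whenever they accept a tree. With inverse roles, reasoning over values becomes undecidable.

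## 1. Introduction

Data models distinguish objects from values. An object has an identity, so two objects may agree on all their attributes. A value, such as a set, a list or a stream, is determined by its content. For circular data, having the same content means being bisimilar. This is the equality of Aczel's (1988) non-well-founded sets, and the deep equality of object databases (Abiteboul & Kanellakis, 1989; Abiteboul & Van den Bussche, 1995).

De Giacomo and Lenzerini (1997) proposed the description logic $\mu\mathcal{ALCQ}$ as a common language for classes and data structures. It has least and greatest fixpoints for inductive and co-inductive definitions, and qualified number restrictions for counting. They proved that reasoning in it is EXPTIME-complete. Their semantics treats every individual as an object. A specification asking for three different streams of some kind is therefore satisfiable as soon as there is one such stream, since it can be copied.

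In this paper we determine what happens when data structures are treated as values. We fix a finite signature containing all the names in use, and admit only interpretations in which no two individuals are bisimilar. We prove that *reasoning over these interpretations is EXPTIME-complete, and that every concept satisfiable in one of them is satisfiable in a finite one*. The result extends to interpretations containing both objects and values, and so includes ordinary reasoning as a special case.

The usual decision procedures build the fillers of a role independently of one another. Over values, this is unsound: we must know how many different fillers exist. That number depends in turn on the number restrictions inside the fillers, and the dependence may be circular and pass through nested fixpoints of both kinds. The closest earlier result, due to Carayol, Löding and Serre (2016), deals with this circularity for automata on binary trees. We deal with arbitrary branching and counting, and obtain finite models and the exact complexity.

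Our procedure lists the scarce values explicitly, and records of the other kinds of value only that they are plentiful. Its main ingredient is a dichotomy for recurrent families of definitions. Either such a family describes only a few values, which can be computed, or a single deviation, placed in a suitable finite graph, suffices to make the fillers of every individual pairwise different.

Section 2 recalls the logic and defines values. Section 3 illustrates the problem by examples. Section 4 develops the construction of values, and Section 5 gives the decision procedure. Section 6 derives consequences for objects, tree automata, monadic second-order logic and inverse roles. Earlier work and open questions are discussed in Section 7.

## 2. Preliminaries

### 2.1 The Description Logic

A *signature* $\Sigma$ is a finite set of atomic concepts $A$ and atomic roles $R$. A *role expression* $P$ is a Boolean combination of atomic roles that is *safe*, meaning false when all its atomic roles are false. The concepts of $\mu\mathcal{ALCQ}b$ are

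$$C ::= A \mid \top \mid \neg C \mid C_1\sqcap C_2 \mid (\geq n\,P.C) \mid X \mid \mu X.C,$$

where $n$ is written in binary, and in $\mu X.C$ the free occurrences of $X$ are under an even number of negations. The constructs $\bot$, $\sqcup$, $\exists$, $\forall$, $\leq$, $=$ and $\nu$ are the usual abbreviations. Allowing only atomic roles gives $\mu\mathcal{ALCQ}$.

The semantics is standard. The concept $(\geq n\,P.C)$ holds of the individuals with at least $n$ $P$-fillers in $C$, and $\mu$ and $\nu$ denote least and greatest fixpoints. A *TBox* is a finite set of inclusions between closed concepts. All reasoning problems below concern closed concepts.

A *label* is a set of atomic concepts. A *tree* has a label on each node and a nonempty set of atomic roles on each edge, and may have arbitrary depth and branching. Trees are interpretations in the obvious way. The unravelling of an interpretation from an individual $x$ is a tree whose root has one child for each filler $y$ of $x$, with the edge carrying all the roles that relate $x$ to $y$, and so on. Concepts are invariant under unravelling.

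### 2.2 Values

A *bisimulation* relates only individuals with the same label, and matches every $R$-filler of either individual with a related $R$-filler of the other, for every atomic role $R$ of $\Sigma$. An interpretation is *extensional* if no two of its individuals are bisimilar. *Reasoning over values* means reasoning restricted to extensional interpretations. The signature is part of the input.

A *value* is an individual of some interpretation, taken up to bisimilarity. It has a label and, for each $R$, a set of values called its *$R$-children*. Conversely, a label and such sets determine exactly one value.

The descendants of a value $v$, including $v$, form an extensional interpretation. Its unravelling from $v$ is the *canonical tree* of $v$. Up to isomorphism, the canonical trees are exactly the trees in which no two siblings are bisimilar. We say that $v$ *satisfies* a concept if the root of its canonical tree does. Thus a concept is satisfiable over values iff some value satisfies it.

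A value is *finite* if it has finitely many descendants. It may still be circular. A set of values is *closed* if it contains the children of its members.

Let $\sim_0$ relate all values. Let $v\sim_{d+1}w$ hold if $v$ and $w$ have the same label and, for each $R$, every $R$-child of either is $\sim_d$-related to an $R$-child of the other.

**Lemma 1** *For every finite set of finite values there is a $d$ such that $\sim_d$ is equality on that set. Moreover, if $w$ is finite and $v\sim_d w$ for all $d$, then $v=w$.*

**Proof** The first claim follows from the theorem of Hennessy and Milner (1985) that bisimilarity is $\bigcap_d\sim_d$ on finitely branching structures.

For the second, we show that the pairs $(v,w)$ as in the statement form a bisimulation. An $R$-child of $v$ is matched for each $d$ by one of the finitely many $R$-children of $w$, so one of these matches it for all $d$. Conversely, let $w'$ be an $R$-child of $w$. Choose $d$ separating the children of $w$, and an $R$-child $v'\sim_d w'$ of $v$. The child of $w$ that matches $v'$ at all depths must be $w'$. □

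## 3. Concept Definitions over Values

Over the signature $\{R\}$, consider

$$\nu X.\,(=2\,R.\top)\sqcap\forall R.X.$$

All instances of this concept are bisimilar. No value satisfies it, since its two fillers would coincide. If we add an atomic concept $A$ to the signature, the concept becomes satisfiable over values. Take two individuals, exactly one of them in $A$, and let both be fillers of each. Neither of these values can be constructed before the other, so values cannot simply be generated from the bottom up.

It is also insufficient to count the bisimilarity classes of ordinary instances. Over $\{A,R\}$, consider

$$\mu X.\nu Y.\,\big(A\sqcap(=1\,R.\top)\sqcap\forall R.Y\big)\sqcup\big(\neg A\sqcap(=2\,R.\top)\sqcap\forall R.X\big).$$

This concept has infinitely many pairwise non-bisimilar instances. Yet only one value satisfies it, the constant stream of $A$'s. Indeed, the first approximation of $X$ contains only that value, and the second disjunct needs two. If the two binders are exchanged, infinitely many values satisfy the concept.

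Role expressions provide equality tests. For functional roles $\mathit{left}$ and $\mathit{right}$, the concept $\exists(\mathit{left}\sqcap\mathit{right}).\top$ says that two possibly infinite components have the same content.

TBoxes can be eliminated as in Theorem 5 of De Giacomo and Lenzerini (1997). Write $\forall^*C$ for $\nu X.\,C\sqcap\forall R_1.X\sqcap\dots\sqcap\forall R_k.X$, where the $R_i$ are all the roles of $\Sigma$. For a TBox $\mathcal K$, let $C_{\mathcal K}$ be the conjunction of the concepts $\neg C\sqcup D$ for $C\sqsubseteq D$ in $\mathcal K$.

**Lemma 2** *A concept $C$ has an instance in an extensional model of $\mathcal K$ iff some value satisfies $C\sqcap\forall^*C_{\mathcal K}$. The same holds for finite models and finite values.*

**Proof** The value of such an instance satisfies the latter concept. Conversely, the descendants of a value satisfying it form an extensional model of $\mathcal K$. □

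Since $\mathcal K$ implies $C\sqsubseteq D$ iff $C\sqcap\neg D$ is empty in all its models, it suffices to study concept satisfiability.

## 4. Constructing Values

Fix $\Sigma$ and a closed concept $C_0$. Throughout, *exponential* means bounded by $2^{\ell^{O(1)}}$, where $\ell$ is their total size.

### 4.1 Types and Automata

Put $C_0$ and $\neg C_0$ in negation normal form, with every variable bound once. This uses restrictions $(\geq n\,P.D)$ with $n\geq1$ and restrictions $[n\,P].D$, read "all but at most $n$ $P$-fillers are in $D$".

Let $\Gamma$ be the set of subconcept occurrences of these two concepts. A member of $\Gamma$ stands for the closed concept obtained by successively replacing its free variables by their fixpoints. The members of $\Gamma$ come in complementary pairs. A *type* is a subset of $\Gamma$ containing exactly one member of each pair. The type of a node, or the type $\tau(v)$ of a value, consists of the members that it satisfies.

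We use a parity automaton on trees. Each state $q$ has a priority and a set of *transitions*. A transition consists of a label and a family of *children* $(\rho_i,q_i)$, where $\rho_i$ is a nonempty set of roles and $q_i$ is a state. The family may be empty or infinite. A run assigns states to nodes in accordance with the transitions. It is *accepting* if, on every infinite branch, the largest priority occurring infinitely often is even.

The following construction is standard, and does not involve extensionality. We give it because we need its precise properties.

**Lemma 3** *One can construct in exponential time an automaton with state set $Q$ and polynomially bounded priorities, a surjection $\tau$ from $Q$ onto the types, and an exponential number $B$, with the following properties.*

*(a) A tree is accepted from $q$ iff its root has type $\tau(q)$.*

*(b) Every transition has a* core *of at most $B$ children, such that deleting any children outside the core leaves a transition of the same state.*

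*(c) For each state and label, the finite transitions are recognized by a nondeterministic word automaton that reads the children in any order. These word automata are computable in exponential time.*

**Proof** We use the evaluation game on pairs of a node and a member of $\Gamma$ (see Cîrstea, Kupke, & Pattinson, 2011). Eve resolves disjunctions, Adam resolves conjunctions, and a fixpoint or its variable passes to the body of the fixpoint. At $(\geq n\,P.D)$, Eve chooses $n$ $P$-children and Adam picks one. At $[n\,P].D$, Eve excludes at most $n$ $P$-children and Adam picks another. In both cases play continues with $D$ at the chosen child. This is a parity game, and Eve has a positional strategy that wins from exactly the pairs where the concept holds.

Annotate each node with a type $t$ and a choice $e$ of one disjunct for each disjunction in $t$. Annotate each outgoing edge with a set $m$ of restrictions from $t$, said to be *delegated* to that child. Require the following.

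- The literals and constants in $t$ hold at the node. Moves within the node that follow $e$ stay in $t$, and Eve wins every infinite sequence of them.
- If a restriction on $P$ and $D$ is delegated to a child, that child is a $P$-child whose type contains $D$.
- Each $(\geq n\,P.D)$ in $t$ is delegated to at least $n$ children. Each $[n\,P].D$ in $t$ is delegated to all but at most $n$ $P$-children.

A branch gives a word of triples $(t,e,m)$. A *trace* in such a word is a play that starts at any position, stays within the types, follows the choices $e$, and advances infinitely often through delegated restrictions. A Büchi automaton with polynomially many states can guess a trace lost by Eve. Determinization and complementation (Piterman, 2007) give a deterministic parity automaton $\mathcal D$ for the words with no such trace. It has exponentially many states and polynomially many priorities. Adding or deleting a finite prefix does not affect membership in this language, so all reachable states of $\mathcal D$ accept the same words.

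Let $Q$ consist of the pairs $(t,d)$ of a type and a reachable state of $\mathcal D$. Such a pair has type $t$ and the priority of $d$. A label and a family $(\rho_i,(t_i,d_i))$ form a transition of $(t,d)$ if there are $e$ and $m_i$ meeting the requirements above such that $\mathcal D$ moves from $d$ to $d_i$ on $(t,e,m_i)$.

An accepting run gives Eve a winning strategy for every member of every assigned type. Since types contain one member of each complementary pair, the assigned types are the true ones. Conversely, the true types and Eve's positional strategy give an accepting run from any state having the type of the root. This proves (a).

For (b), keep $n$ delegates for each $(\geq n\,P.D)$ in $t$, and let $B$ be the sum of the numbers in the at-least restrictions of $\Gamma$. For (c), guess $e$ and the sets $m_i$, and keep one counter, capped at $n+1$, for each restriction with number $n$. □

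### 4.2 Inventories and Schemes

Put $M=(|Q|+1)(B+2)$. A type is *abundant* if at least $M$ finite values have it.

**Lemma 4** *If a finite value $w$ has a child of abundant type, then $\tau(w)$ is abundant.*

**Proof** Let $s$ be the type of that child. Take an accepting run on the canonical tree of $w$. At the root, keep only the core and that child. Let $j$ be the number of remaining children of type $s$, so that $1\leq j\leq B+1<M$. Replace them by the canonical trees of any $j$ out of $M$ fixed finite values of type $s$. By Lemma 3(a), the root retains its type. Its other children are values of types other than $s$, so the tree is canonical. This gives $\binom Mj\geq M$ finite values. □

An *inventory* is a pair $(K,S)$, where $S$ is a set of abundant types and $K$ is a closed set of finite values. We require $K$ to contain no value with type in $S$, and fewer than $M$ values of each other type. A value is *missing* if it is not in $K$ and its type is not in $S$.

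Fix an inventory for the rest of this section. For each $s\in S$, choose $M$ finite values of type $s$, called *tokens*. The *constants* are the tokens and the members of $K$. There are exponentially many constants. Our algorithms store $K$ as a graph, but represent a token only by its type and a serial number.

A *step* at $q$ is a finite transition of $q$ in which some children are *filled* with pairwise different constants. A child with state $q'$ may be filled only with a constant of type $\tau(q')$. The other children are *open*. A step is *full* if it has no open child. It is *over* a set $U\subseteq Q$ if it has at least one open child and all its open children have states in $U$.

Once values are assigned to its open children, a step *produces* a value. This value has the label of the step, and its $R$-children are the values of the children $(\rho_i,q_i)$ with $R\in\rho_i$. By Lemma 3(a), a full step at $q$ produces a finite value of type $\tau(q)$. By Lemma 3(b), we can *prune* a step to its core and any other children that we wish to keep.

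A *scheme over $U$* is a graph in which every node carries a state from $U$ and a step over $U$ at that state. Each open child is *linked* to a node carrying its state. Several children may be linked to the same node. A scheme unfolds from any node $x$ into a tree, with canonical trees attached at the filled children. The value of the root of this tree is denoted $\mathrm{val}(x)$.

A scheme is *accepting* if all its infinite paths satisfy the parity condition. It is *proper* if, at every node, the children have pairwise different values.

**Lemma 5** *In a proper accepting scheme, a node with state $q$ has a value of type $\tau(q)$.*

**Proof** By Lemma 3(a), the states extend to an accepting run on the unfolding, so its root has type $\tau(q)$. By properness, the unfolding is a canonical tree. □

Without properness, siblings may merge and the value may have a different type. Our task is therefore to construct proper schemes.

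### 4.3 Recurrent Sets

Let $p$ be an even priority. A scheme is *$p$-live* if it is accepting, all its priorities are at most $p$, and every node has a path to a node of priority $p$.

The *step graph* of $U$ has vertex set $U$, and an edge from $q$ to $q'$ if some step over $U$ at $q$ has an open child with state $q'$. A nonempty set $U$ of states with types outside $S$ is *$p$-recurrent* if its step graph is strongly connected and each of its states occurs in a $p$-live scheme over $U$. It is *recurrent* if it is $p$-recurrent for some even $p$. In the step graph of a recurrent set, every state has an outgoing and an incoming edge.

Steps can be found in exponential time. List the filled children in a fixed order of the constants, and run the word automaton of Lemma 3(c) while remembering the last constant used. Requirements such as "has an open child with state $q'$" or "uses a token" need only flags. The search is then a reachability problem in a graph of exponential size.

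**Lemma 6** *Given $U$ and an even $p$, the states that occur in $p$-live schemes over $U$ can be computed in exponential time. They all occur in a single finite $p$-live scheme over $U$.*

**Proof** Consider the following game on the states of $U$ of priority at most $p$. Eve chooses a step over these states with at most $B+1$ children, and designates one open child. Adam chooses an open child, and play continues from its state. An *event* occurs when this child is not the designated one, or has priority $p$. Eve wins if the parity condition holds and there are infinitely many events.

A winning strategy unfolds into a $p$-live scheme, because following designated children must lead to priority $p$. Conversely, Eve can follow a $p$-live scheme. She designates a child on a shortest nonempty path to priority $p$, and prunes to the core and that child.

To obtain an arena of exponential size, let Eve list the children one at a time, as in the search described above, while counting them. After each open child, Adam may move to it or let her continue. If he never moves, she wins iff she completes a legal step with one designated child. The games are equivalent, since a winning strategy determines the entire list by its responses to an Adam who never moves.

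Finally, record the largest priority seen since the last event. At an event, emit this number plus two and reset the record. At all other times, emit $1$. This gives a parity game of exponential size with polynomially many priorities, which can be solved in exponential time. A positional winning strategy (Emerson & Jutla, 1991) gives the finite scheme. □

**Lemma 7** *One can compute in exponential time a list of recurrent sets such that every recurrent set is contained in one of them.*

**Proof** For each even $p$, start with the set of all states whose type is outside $S$. If a current set $U$ has states occurring in no $p$-live scheme over $U$, remove them. Otherwise, if its step graph is not strongly connected, split $U$ into its strongly connected components. Discard empty sets. The current sets are disjoint, so the process ends after $O(|Q|)$ operations, leaving $p$-recurrent sets. No operation removes a state from, or splits, a $p$-recurrent subset of a current set. □

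**Lemma 8** *For every recurrent $U$, there is a finite, strongly connected, accepting scheme over $U$ in which all states of $U$ occur.*

**Proof** Let $U=\{u_0,\dots,u_{k-1}\}$ be $p$-recurrent. Take $k$ copies of the finite scheme of Lemma 6, indexed modulo $k$. For each $q\in U$, let $g^i(q)$ be a node with state $q$ in copy $i$.

At each node $x$ of priority $p$ in copy $i$, replace the step and its links as follows. Choose a nonempty walk in the step graph from the state of $x$ to $u_{i+1}$. Realize it by a chain of steps that begins at $x$, continues through new nodes, and ends with a link to $g^{i+1}(u_{i+1})$. Link every other open child of the chain to $g^{i+1}(q)$, where $q$ is its state.

An infinite path either meets priority $p$ infinitely often, or eventually follows original links within one copy. Hence the scheme is accepting. Every node of copy $i$ reaches a node of priority $p$ in that copy, and therefore reaches $g^{i+1}(u_{i+1})$. It follows that every node reaches all the nodes $g^i(u_i)$. The part reachable from $g^0(u_0)$ is as required. □

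### 4.4 Telling Siblings Apart

For a recurrent set $U$ and $q\in U$, let $V(q)$ be the set of values of nodes with state $q$ in finite schemes over $U$. These schemes need be neither accepting nor proper. Each $V(q)$ is nonempty. If every open child of a step over $U$ at $q$ receives a value from the set $V$ of its state, the value produced is in $V(q)$.

Call $U$ *fertile* if $\bigcup_{q\in U}V(q)$ is infinite. The next theorem shows that this weak form of variety is enough to obtain proper accepting schemes.

**Theorem 9** *If $U$ is recurrent and fertile, then $\tau(q)$ is abundant for every $q\in U$.*

**Proof** Let $U$ be $p$-recurrent, and let $G$ be given by Lemma 8. Let $F$ be the least closed set containing the constants and the values of the nodes of $G$. It is a finite set of finite values. Choose $q_0\in U$ and $z\in V(q_0)\setminus F$. By Lemma 1, there is a $D\geq1$ such that $z\not\sim_D w$ for all $w\in F$. Call a value *marked* if it is $\sim_D$-related to $z$.

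Unfold a scheme for $z$, and keep the steps at depths $0,\dots,D-1$. Call this finite tree of steps the *marker*. However its remaining open children are completed, its root has a marked value.

Choose $W\geq M$ larger than the number of open children of every step in $G$ and in the marker. Since $G$ is strongly connected and contains all states of $U$, it has a walk

$$g_L\to g_{L-1}\to\dots\to g_0$$

and there is an index $L_0$, with $D\leq L_0\leq L$, such that:

- $g_0$ has state $q_0$;
- one of $g_1,\dots,g_{L_0}$ has priority $p$;
- every node of $G$ occurs at least $W$ times among $g_{L_0},\dots,g_L$.

*The construction.* We build a finite scheme out of copies of nodes, where a copy has the state and step of its original. The *spine* consists of nodes $x_L,\dots,x_1$, with $x_i$ a copy of $g_i$. We also define *levels* $0,\dots,L+D$.

Level $0$ lies within the spine. For each node $g$ of $G$, it contains $W$ of the nodes $x_i$ with $i\geq L_0$ and $g_i=g$.

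For $1\leq j\leq L$, level $j$ contains $W$ new copies of each node of $G$. An open child that is linked to $g'$ in $G$ will be linked to a copy of $g'$ at level $j-1$.

For $0\leq e<D$, level $L+D-e$ contains $W$ copies of each marker node of depth $e$. An open child will be linked to a copy, one level lower, of the corresponding marker node. If $e=D-1$, we use instead the level-$L$ copies of a fixed node of $G$ with the required state.

To choose these links, define the *shape* of $x_i$ at level $0$ to be $i$. The shape of a node at a positive level is the set of shapes of the nodes to which it is linked. Proceeding upwards, we ensure that:

1. the open children of a node at a positive level lead to pairwise different shapes;
2. the $W$ copies of a node at one level have pairwise different shapes.

Condition 2 holds at level $0$. Consider a node at the next level with $r$ open children, where $1\leq r<W$. Each child has $W$ candidates of different shapes. There are thus at least $W(W-1)\cdots(W-r+1)$ choices satisfying condition 1, and at most $r!$ of them give the same set of shapes. Hence at least $\binom Wr\geq W$ shapes are available, and condition 2 can be met.

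Finally, let $x_0$ be a copy of the root of the marker. For $1\leq i\leq L$, link the open child of $x_i$ used by the walk to $x_{i-1}$. Link its other open children to level-$L$ copies of their targets in $G$, choosing pairwise different shapes.

*The scheme is accepting.* A path that eventually avoids the marker copies projects, from then on, to a path in $G$ with the same states. Any other infinite path enters and leaves the marker copies infinitely often. It leaves at level $L$ and enters at $x_0$. For $i<L_0$, the only link to $x_i$ comes from $x_{i+1}$. The path therefore traverses $x_{L_0},\dots,x_1$ infinitely often, and meets the largest priority $p$ each time.

*Distances to marked values.* Let $\delta(v)$ be the length of a shortest descending path from the value $v$ to a marked value. It is infinite for constants, since $F$ is closed and contains no marked value. For a node $x$, it follows that $\delta(\mathrm{val}(x))$ is the distance in the scheme from $x$ to a node with a marked value. This distance is finite. Indeed, every step has an open child, so every node reaches the spine and then $x_0$.

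Put $h(x_i)=i$. Put $h=L_0+j$ on level $j$ for $1\leq j\leq L$, and $h=0$ on the marker copies. No link lowers $h$ by more than one.

If $h(x)\geq D$, no marker copy is within distance $D-1$ of $x$. Then $\mathrm{val}(x)$ is $\sim_D$-related to the value of its original in $G$, and is not marked. Let $m$ be the largest index for which $\mathrm{val}(x_m)$ is marked. Then $m<D\leq L_0$, and all nodes with marked values have $h\leq m$. Consequently,

$$\delta(\mathrm{val}(x))\geq h(x)-m\ \text{ for all }x,\qquad \delta(\mathrm{val}(x_i))=i-m\ \text{ for }i\geq m. \tag{1}$$

*The scheme is proper.* Filled children differ from one another by definition. They differ from open children because $\delta$ is infinite on the former and finite on the latter.

We claim that nodes at the same level with equal values have equal shapes. At level $0$, this follows from (1). At a positive level, equal values have the same children with finite $\delta$. These are exactly the values of the open children, so the claim follows by induction.

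It follows that siblings linked to different shapes at one level have different values. It only remains to compare $x_{i-1}$ with its siblings at level $L$. The former has $\delta\leq i-1<L$. By (1), the latter have $\delta\geq L_0+L-m>L$.

Lemma 5 now applies. Each $q\in U$ is carried by at least $W\geq M$ nodes at level $0$. Their values are finite, pairwise different, and of type $\tau(q)$. □

## 5. Reasoning over Values

We first give two ways of recognizing fertility. We then show that, when both fail, the relevant values can be listed.

### 5.1 Recognizing Fertile Sets

**Lemma 10** *If $U$ is recurrent and some step over $U$ at a state of $U$ uses a token, then $U$ is fertile.*

**Proof** We first show that $|V(q)\setminus K|\geq2$ for every $q\in U$. Prune the given step to its core, a token child and an open child, and assign values from the sets $V$ to its open children. Let the token range over the tokens of its type that differ from the values of the at most $B+1$ other children. This produces at least $M-B-1$ different values. Each has a child outside the closed set $K$, and so lies outside $K$.

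Similarly, an edge from $q$ to $q'$ in the step graph is witnessed by a step with at most $B+1$ children. Varying the child with state $q'$ shows that, if $V(q')\setminus K$ has at least $n$ members, then $V(q)\setminus K$ has at least $n-B$. By strong connectivity, all these sets have at least $M-|Q|(B+1)\geq2$ members.

Next we show that, for every $d$, some $V(q)$ contains values $z\neq z'$ with $z\notin K$ and $z\sim_d z'$. We have just proved this for $d=0$. Given such $q,z,z'$, take a step over $U$, at a state of $U$, with at most $B+1$ children and an open child with state $q$. Give its other open children values different from $z$, from their sets $V$. If $z$ is used as a token, replace it by an unused token of the same type.

Let $y$ and $y'$ be the values produced when the selected child receives $z$ and $z'$, respectively. Then $y\sim_{d+1}y'$. Also, $z$ is a child of $y$ and not of $y'$. Hence $y\neq y'$ and $y\notin K$, completing the induction.

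No $\sim_d$ is therefore equality on $\bigcup_qV(q)$. By Lemma 1, this set is infinite. □

Now suppose that $U$ is recurrent and that no step over $U$ at a state of $U$ uses a token. Form a scheme $H$ with one node for each state of $U$, choosing any step over $U$ with at most $B+1$ children at each node. Let $K_U$ consist of $K$ and the values of the nodes of $H$. It is a closed set of finite values, computable by taking the bisimulation quotient of $H$ together with $K$.

Let $Y(q)$, for $q\in U$, be the least sets with the following properties.

- $Y(q)$ contains the value of the node of $H$ with state $q$.
- $Y(q)$ contains every value produced by a step over $U$ at $q$ when each open child receives a value from the set $Y$ of its state.

Clearly $Y(q)\subseteq V(q)$. Call $U$ *confined* if $Y(q)\subseteq K_U$ for all $q\in U$.

**Lemma 11** *For such a set $U$, confinement can be decided in exponential time. If $U$ is not confined, it is fertile.*

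**Proof** Generate the sets $Y(q)$ one value at a time. Stop when nothing can be added, or when a value outside $K_U$ appears. There are at most $|U||K_U|+1$ additions.

To find an addition, describe a value whose children lie in $K_U$ by a word. The word gives its label and then, for each $w\in K_U$ in a fixed order, the set of roles $R$ for which $w$ is an $R$-child. Two such values are equal iff their words are equal.

Guess the children of a step grouped by their value $w$, in the same order. A group contains at most one filled child, allowed only if $w\in K$, and any number of open children with states $q'$ such that $w$ is in the current $Y(q')$. Run the automaton of Lemma 3(c) on the children, and record whether an open child has occurred. Accumulate the union of the role sets in each group. Feed the resulting word to the prefix-tree automaton for the words of the current $Y(q)$, and require it to reject. This is a reachability problem in a graph of exponential size.

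If $U$ is not confined, the process finds a value $y_0\notin K_U$ whose children are all in $K_U$. Given $y_i\in V(q)$, choose a step over $U$, at a state of $U$, with an open child with state $q$. Give that child the value $y_i$, and give the other open children their values in $H$. Let $y_{i+1}$ be the value produced. Since $K_U$ is closed, $y_{i+1}\notin K_U$, and $y_i$ is its only child outside $K_U$. The longest descending path from $y_i$ outside $K_U$ thus has length $i$. Hence the $y_i$ are pairwise different. □

### 5.2 The Decision Procedure

The procedure starts from the inventory $(\emptyset,\emptyset)$ and repeats the following round until the inventory no longer changes.

1. Consider each $q$ with $\tau(q)\notin S$. If some full step at $q$ uses a token, *declare* $\tau(q)$. Otherwise, if some full step at $q$ produces a value outside $K$, *collect* one such value.
2. Consider each $U$ in the list of Lemma 7. If Lemma 10 applies to $U$, or if it does not and $U$ is not confined, declare the types of all states in $U$. Otherwise, collect the members of $K_U$.
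3. Let $K^+$ consist of $K$ and the collected values, and compute their types. Add to $S$ the declared types and the types with at least $M$ members in $K^+$. Then, as long as possible, add the type of any member of $K^+$ that has a child with type in $S$. Let the new $K$ consist of the members of $K^+$ whose types are outside $S$.

**Lemma 12** *Each round yields an inventory, and the procedure stops in exponential time.*

**Proof** The types declared in item 1 are abundant by Lemma 4. Those declared in item 2 are abundant by Lemmas 10 and 11 and Theorem 9. The further types added in item 3 are abundant by definition or by Lemma 4. The set $K^+$ is closed, and the last additions to $S$ ensure that the new $K$ is closed too.

The search for a new value in item 1 is that of Lemma 11, with no open children and with $K$ as the list of values to avoid. The graph $K^+$ has exponential size. Its types are computed by straightforward fixpoint iteration in time $(|K^+|+2)^{\ell^{O(1)}}$. Hence a round takes exponential time.

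Adding a type to $S$ removes fewer than $M$ old members from $K$. So $M|S|+|K|$ increases whenever the inventory changes. This quantity is at most $M$ times the number of types. □

**Lemma 13** *When the procedure stops, no value is missing.*

**Proof** Suppose that a value is missing. It may be infinite, and may have infinitely many children. We show that a round declares a new type or collects a missing value. Either changes the inventory.

Take an accepting run on the canonical tree of the missing value, and call a node missing if its value is. At a missing node we obtain a step as follows. Keep the core and up to two chosen children. Leave the missing ones open, fill those in $K$ with their own values, and fill those whose types are in $S$ with different tokens. There are enough tokens, since $M\geq B+2$.

*Case 1: some missing node has no missing child.* If it has a child with type in $S$, we obtain a full step using a token. Otherwise all its children are in $K$, and its value is produced by a full step. In either case, item 1 declares a new type or collects a missing value.

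*Case 2: every missing node has a missing child.* In this case, "below" refers to paths of missing nodes, including the path of length zero. Choose a missing node $x$ for which the set $U_0$ of states below it is minimal. Every node below $x$ then has all states of $U_0$ below it. Some infinite branch therefore meets exactly the states of $U_0$ infinitely often, so their largest priority $p$ is even.

Every edge between missing nodes below $x$ gives an edge of the step graph of $U_0$. That graph is therefore strongly connected. At each node below $x$, form a step from the core and a missing child on a shortest nonempty path of missing nodes to priority $p$. These steps form a $p$-live scheme containing all states of $U_0$. Thus $U_0$ is recurrent, and is contained in a set $U$ considered in item 2.

We may assume that $U$ is confined and that Lemma 10 does not apply to it, since otherwise a new type is declared. Then no node below $x$ has a child with type in $S$. Indeed, keeping that child and a missing one would give a step over $U$ using a token.

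We claim that, for every $d$ and every node $y$ below $x$ with state $q$, the value of $y$ is $\sim_d$-related to a member of $Y(q)$. This holds for $d=0$, since $Y(q)$ is nonempty.

For the induction step, assign to each missing child of $y$ a $\sim_d$-related value from the set $Y$ of its state. The other children are different members of $K$, so there are finitely many of them. Keep those children, the core, and one missing child for each pair of a role set and an assigned value that occurs. As $K_U$ is finite, this is a step over $U$. The value it produces lies in $Y(q)$, and is $\sim_{d+1}$-related to the value of $y$. This proves the claim.

Since $K_U$ is finite, one of its members is $\sim_d$-related to the value of $x$ for all $d$. By Lemma 1, the two are equal. Item 2 therefore collects the missing value of $x$. □

**Theorem 14** *Over values, satisfiability of $\mu\mathcal{ALCQ}b$ concepts, satisfiability of TBoxes, and logical implication are EXPTIME-complete. A concept that has an instance in an extensional model of a TBox has one in a finite extensional model.*

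**Proof** Let $(K,S)$ be the final inventory. By Lemma 13, the type of every value belongs to $S\cup\tau(K)$. By Lemma 12, every type in this set belongs to a finite value. Hence some value satisfies $C_0$ iff one of these types contains $C_0$, and in that case a finite value satisfies it. Lemma 2 gives the remaining upper bounds and the finite model property.

Hardness follows from the reduction in the proof of Theorem 15 below. With a fresh name $\mathit{Obj}$, which may be interpreted as the whole domain, it reduces ordinary satisfiability of $\mu\mathcal{ALC}$ concepts to satisfiability over values. The former problem is EXPTIME-hard (De Giacomo & Lenzerini, 1997, Theorem 7). Concept unsatisfiability is a special case of logical implication.

For TBoxes, let $C$ be a $\mu\mathcal{ALC}$ concept, and add fresh roles $\mathit{see}$ and $\mathit{less}$ to its signature. Then $C$ is satisfiable in the ordinary sense iff $\top\sqsubseteq\exists\mathit{see}.C$ has an extensional model. Indeed, in a model of $C$ we may interpret $\mathit{see}$ as the full relation and $\mathit{less}$ as the relation from each individual to its predecessors in a well-ordering. Individuals of different ordinal rank are not bisimilar. □

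## 6. Consequences

### 6.1 Objects and Values Together

Let $\mathit{Obj}$ be an atomic concept. An interpretation is *extensional outside $\mathit{Obj}$* if every bisimulation on it that relates members of $\mathit{Obj}$ only to themselves is contained in the identity. Objects are then compared by identity, and all other individuals by content.

**Theorem 15** *The EXPTIME upper bounds and the finite model property of Theorem 14 also hold for interpretations that are extensional outside $\mathit{Obj}$.*

**Proof** Eliminate the TBox as in Lemma 2. Add a fresh role $\mathit{id}$ and a fresh atomic concept $\mathit{tag}$. Translate a concept $C$ into

$$C\sqcap\forall^*\big(\neg\mathit{tag}\sqcap(\mathit{Obj}\sqcup\forall\mathit{id}.\bot)\big),$$

where $\forall^*$ refers to the old roles.

Given a model of $C$ that is extensional outside $\mathit{Obj}$, enumerate its objects by ordinals. For the object numbered $\alpha$, add an $\mathit{id}$-filler $c_\alpha$ in $\mathit{tag}$, whose own $\mathit{id}$-fillers are the $c_\beta$ with $\beta<\alpha$. No two tags are bisimilar, and hence no two objects are. The result is an extensional model of the translation.

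Conversely, take an instance of the translation in an extensional interpretation, and keep the individuals reachable from it through old roles. Consider a bisimulation for the old signature on this part that relates objects only to themselves. Its union with the identity is a bisimulation of the whole interpretation for the new signature, so it is trivial. Both constructions preserve finiteness. □

### 6.2 Tree Automata and Monadic Second-Order Logic

A *parity automaton with sibling constraints* runs on labelled infinite $k$-ary trees. Its transitions may be guarded by Boolean combinations of tests "the $i$-th and $j$-th subtrees are equal". A tree is *regular* if it has finitely many subtrees up to isomorphism.

**Theorem 16** *For every finite $k$, emptiness of parity automata with sibling constraints on $k$-ary trees is decidable. Every nonempty language of such an automaton contains a regular tree.*

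**Proof** Use the letters as atomic concepts, and take roles $R_1,\dots,R_k$. A TBox can require every individual to have exactly one letter and exactly one filler for each $R_i$. The values whose descendants satisfy this TBox correspond bijectively to the labelled $k$-ary trees. Finite values correspond to regular trees.

The equality test for $i$ and $j$ is $\exists(R_i\sqcap R_j).\top$. Treating these tests as additional node labels, apply the standard effective translation of parity tree automata into the mu-calculus (Emerson & Jutla, 1991). Theorem 14 applies to the resulting concept and the TBox. □

**Theorem 17** *Consider trees with one edge relation and a given finite set of unary predicates. The monadic second-order theory of those in which no two siblings are bisimilar is decidable. Every sentence satisfiable in this class holds in a finitely branching regular member of it.*

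**Proof** On trees of arbitrary branching, every monadic second-order sentence can be effectively translated into an equivalent formula of the counting mu-calculus, evaluated at the root (Walukiewicz, 2002; Janin & Lenzi, 2001). Such a formula is a $\mu\mathcal{ALCQ}$ concept. The trees in question are the canonical ones, so Theorem 14 applies. □

Without unary predicates, these trees are the unfoldings of Aczel's non-well-founded sets.

### 6.3 Inverse Roles

De Giacomo and Lenzerini (1997) asked how inverse roles affect reasoning. Over objects, reasoning remains in EXPTIME (Calvanese, De Giacomo, & Lenzerini, 1999; Bonatti, Lutz, Murano, & Vardi, 2008). Over values, the answer is different. We keep the definition of extensionality, so bisimulations still follow roles forwards.

**Theorem 18** *In $\mu\mathcal{ALCQ}$ with inverse roles, it is undecidable whether a concept has an instance in an extensional model of a TBox.*

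**Proof** Ordinary concept satisfiability is undecidable when both inverse roles and nominals are added to $\mu\mathcal{ALCQ}$ (Bonatti & Peron, 2004). Let $C$ be such a concept, with nominals $o_1,\dots,o_k$. Add fresh atomic concepts $N_1,\dots,N_k,\mathit{tag}$ and fresh roles $\mathit{is},\mathit{see},\mathit{id}$.

Let the TBox say that an instance of $N_j$ has no other atomic concept, has no fillers for any atomic role, and satisfies $(\leq1\,\mathit{is}^-.\top)$. Replace $o_j$ in $C$ by $\exists\mathit{is}.N_j$, and conjoin $\exists\mathit{see}.\exists\mathit{is}.N_j$ for every $j$.

In an extensional model, $N_j$ has at most one instance. If the new concept has an instance, each $\exists\mathit{is}.N_j$ is therefore a singleton, and we obtain a model of $C$.

Conversely, extend a model of $C$ by one individual for each $N_j$, with the required $\mathit{is}$- and $\mathit{see}$-edges. Attach different tags to all old individuals, as in Theorem 15. This gives an extensional model of the TBox with an instance of the new concept. □

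## 7. Discussion and Conclusion

Equality tests between siblings were introduced for finite ranked trees by Bogaert and Tison (1992). Lugiez (2005) combined comparisons and counting on finite unordered trees. In those settings, values can be generated from the bottom up.

Carayol, Löding and Serre (2016) passed to infinite binary trees, and proved emptiness decidable for parity automata with sibling constraints. They also compute the cardinality of a language, which we have not attempted. The idea of treating scarce subtrees as explicit constants has a counterpart in their work. Landwehr and Löding (2018) proved that a nonempty language contains a regular tree when the acceptance condition is a Büchi condition. Theorem 16 gives this for parity conditions and every finite arity. Beyond ranked trees, an additional difficulty arises: merging equal fillers changes their number, and hence the type of their parent. Theorem 9 overcomes it by separating fillers through their distance to a marker, which bisimulation preserves.

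Several of our tools are borrowed. Lemma 3 adapts the treatment of the graded mu-calculus by Kupferman, Sattler and Vardi (2002), who proved the EXPTIME bound over objects for binary numbers, and by Cîrstea et al. (2011). The game of Lemma 6 is a form of obliging game (Chatterjee, Horn, & Löding, 2010). Lemma 7 follows the decomposition of Markov decision processes into end components (de Alfaro, 1997).

We leave two questions open. First, our procedure does not construct the values of abundant types, and we have not shown that models of exponential size always exist. Second, all atomic concepts have counted as part of the content of a value. One could also allow hidden names, constrained by the TBox under the descriptive semantics but ignored when values are compared. Equal values would then have to agree on these names throughout the model, and our procedure does not enforce this.
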